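\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\att}{\rightsquigarrow}
\newcommand{\negf}{\mathord{\sim}}
\newcommand{\cin}{\mathsf{in}}
\newcommand{\cout}{\mathsf{out}}
\newcommand{\Gr}{\mathit{Gr}}
\newcommand{\Def}{\mathit{Def}}

\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Sublinear Dialogues for Skeptical Abduction\\ in Argumentation and Logic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a sound and complete dialogue game for skeptical explanation in finite ground abductive logic programs. It mentions at most one literal or rule per move and, on programs of size $N$, always ends within $O(N/\sqrt{\log N})$ moves. No acyclicity or stratification is assumed. For abstract frameworks with at most $m$ attacks, $O(m/\log m)$ moves suffice. Both games can be made to yield exactly the preferred explanations, for any preference relation. For programs this adds $O(q)$ moves when hypotheses change at most $q$ facts. For protocols whose rules see only the objects mentioned, up to renaming, this addition is unavoidable, and credulous explanation needs linearly many moves. The bounds concern the longest dialogue of a game, not the size of a winning strategy.
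\end{abstract}

\section{Introduction}

Abduction in abstract argumentation asks how an argumentation framework (AF) may be changed so that an observation becomes supported. Booth, Gabbay, Kaci, Rienstra and van der Torre~\cite{booth} characterised the changes that do so by dialogues in which a proponent, PRO, answers an opponent, OPP, with hypothetical moves. They proved soundness and completeness for skeptical and for credulous support, and they reached abductive logic programs (ALPs) by translating them into AFs.

Their theorems leave open how long a dispute has to last. Their disputes follow attacks one at a time, and so have linear length already on a chain. The same holds for the standard grounded game~\cite{modgil} and for the more economical Grounded Discussion Game~\cite{caminada,caminadadunne}. For a logic program there is a further cost, since a single move in the translated AF contains a whole derivation.

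A second question is posed at the end of~\cite{booth}: can the proof theory be made to produce only the preferred explanations, for instance the minimal ones?

This paper addresses both questions.

\begin{enumerate}
\item Our main result (theorem~\ref{thm:alp}) is a sound and complete game of length $O(N/\sqrt{\log N})$ for skeptical explanation in ground ALPs of size $N$. A move mentions at most one literal or rule. To our knowledge no game of this kind and of sublinear length was known for the well-founded semantics, even without abducibles.

\item For abducible AFs with at most $n$ arguments and $m$ attacks, we adapt the two-person pebble game~\cite{dymond} to obtain a skeptical game of length $O(\min\{n,m/\log m\})$ (theorem~\ref{thm:sk}).

\item We answer the question about preferred explanations, for every preference relation. The price is two moves for AFs (theorem~\ref{thm:pref}), and $O(q)$ moves for ALPs whose hypotheses change at most $q$ facts (corollary~\ref{cor:alp}).

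\item For protocols whose rules see only the objects mentioned, up to renaming, we show that the term $q$ is necessary and that credulous explanation needs $\Omega(m)$ moves (theorem~\ref{thm:lower}).
\end{enumerate}

Length always means the number of moves in the longest dialogue of a game. What proves an explanation is a winning strategy, which may be much larger. The bounds are sublinear in the size of the input, but on dense inputs they need not be sublinear in the number of arguments or atoms.

Sections~\ref{sec:prelim} and~\ref{sec:aaf} fix the setting. Section~\ref{sec:dial} treats abstract frameworks, section~\ref{sec:lp} logic programs and section~\ref{sec:lower} the lower bounds. Related work follows in section~\ref{sec:rel} and open problems in section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

We use the notions of Dung~\cite{dung}. Logarithms are to base 2.

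\begin{definition}
An \emph{AF} is a pair $G=(A,\att)$, where $A$ is a finite set of arguments and ${\att}\subseteq A\times A$ is the attack relation. For $E\subseteq A$, the set $\Def_G(E)$ consists of the arguments all of whose attackers are attacked by members of $E$. A set $E$ with no attack between its members is \emph{admissible} if $E\subseteq\Def_G(E)$, and \emph{complete} if $E=\Def_G(E)$. The \emph{grounded extension} $\Gr(G)$ is the least complete set.
\end{definition}

We have $\Gr(G)=\bigcup_i\Def_G^{\,i}(\emptyset)$, and every admissible set is contained in a complete one~\cite{dung}.

\section{Abductive AFs}\label{sec:aaf}

The following is the model of~\cite{booth}, with a preference relation added.

\begin{definition}
An \emph{abductive AF} (AAF) is a pair $(F,I)$, where $I$ is a set of \emph{abducible} AFs and $F\in I$. An \emph{observation} is a set $X$ of arguments. We call $G\in I$ a \emph{skeptical} (resp.\ \emph{credulous}) \emph{explanation} of $X$ if every (resp.\ some) complete set of $G$ meets $X$. Given a binary relation $\prec$ on $I$, an explanation $G$ is \emph{preferred} if no explanation $H$ of the same kind has $H\prec G$.
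\end{definition}

Thus $G$ is a skeptical explanation iff $\Gr(G)$ meets $X$, and a credulous one iff some admissible set meets $X$. Minimal explanations are obtained by letting $\prec$ compare the changes made to $F$, by inclusion or by number. We write $y\att_I x$ if $y$ attacks $x$ in some member of $I$. Throughout, $n$ and $m\ge2$ are upper bounds on the numbers of arguments and attacks of each single member of $I$.

\begin{example}\label{ex:aaf}
Let $G$ be the chain $a_0\att a_1\att\dots\att a_8$. Form $F$ from $G$ by adding $u\att a_0$, and $H$ from $F$ by adding $w\att u$. In $(F,\{F,G,H\})$ the skeptical explanations of $\{a_8\}$ are $G$ and $H$. If the only preference is $G\prec H$, then only $G$ is preferred.
\end{example}

\section{Explanation dialogues}\label{sec:dial}

In all our games a player who has no legal move loses. Some moves of PRO are \emph{hypothetical}: they assert a condition on the explanation that PRO has in mind. As in~\cite{booth}, $y\att^+x$ asserts that an attack is present and $y\att^-x$ that it is absent.

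\begin{definition}
The \emph{information state} $J(D)$ of a dialogue $D$ is the set of members of $I$ that satisfy all conditions asserted in $D$. For a strategy $\sigma$ of PRO, $J(\sigma)$ is the intersection of the sets $J(D)$ over all dialogues $D$ that follow $\sigma$. A game \emph{characterises} $K\subseteq I$ if, for every $G\in I$,
\[
G\in K\quad\text{iff}\quad\text{PRO has a winning strategy $\sigma$ with $G\in J(\sigma)$.}
\]
The \emph{length} of a game is the largest number of moves in any of its dialogues.
\end{definition}

Characterising the explanations is what we mean by being sound and complete. An explanation dialogue of~\cite{booth} lists every attack of OPP together with a reply, so it is a strategy written out depth first. Length in our sense corresponds to its nesting depth.

Our skeptical games maintain a \emph{thesis}, which is the claim currently in dispute, and a set of \emph{conceded} claims, initially empty. In each round PRO makes an offer or a test. In an \emph{offer} he states an unconceded claim other than the thesis. OPP either concedes it or \emph{contests} it, in which case it becomes the thesis. In a \emph{test} the players examine the grounds of the thesis. We first count offers and tests in an abstract form that serves both for AFs and for programs.

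\begin{definition}
A \emph{justification} is a finite set of claims, partitioned into a sequence of \emph{blocks}, from lowest to highest. Each block has a set of \emph{exits}, which are claims in lower blocks. The \emph{weight} of the justification is the sum of the sizes of these sets. In its \emph{descent game} PRO offers only claims in blocks lower than that of the thesis. A test either ends in a win for PRO or replaces the thesis by an unconceded exit of its block, as OPP chooses.
\end{definition}

The recursion in the next proof is that of Hopcroft, Paul and Valiant~\cite{hpv} and Dymond and Tompa~\cite{dymond}, stopped at depth $k$. Trade-offs of this kind are studied in~\cite{ks}. We need a version with blocks.

\begin{lemm}\label{lem:descent}
Let $k\ge1$ be an integer. From any position of the descent game of a justification of weight $w$, PRO can win with at most $4w/(k+3)$ offers and $2^k-1$ tests.
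\end{lemm}

\begin{proof}
To \emph{clear} a set $Y$ of claims, PRO offers its unconceded members that lie in blocks lower than the thesis, lowest blocks first, and stops when one is contested. Afterwards every member of $Y$ in a block lower than the thesis is conceded.

Let $S$ be an interval of blocks. A \emph{link} of $S$ is a pair consisting of a block of $S$ and an exit of that block that lies in $S$. Let $w(S)$ be the number of links. We show by induction on $k$ that, if the thesis is in $S$, then PRO can win or move it below $S$ with at most $4w(S)/(k+3)$ offers, all in $S$, and $2^k-1$ tests. The lemma is the case where $S$ contains all blocks.

If $k=1$, PRO clears the exits of all links of $S$ and tests once.

Let $k\ge2$. Choose a block $B$ of $S$ such that the blocks of $S$ below $B$, and those above $B$, each own at most half of the links. Call these two intervals $S^-$ and $S^+$. Then $w(S^-),w(S^+)\le w(S)/2$. Let $c=w(S)-w(S^-)-w(S^+)$ be the number of remaining links.

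Suppose $c\ge w(S)/(k+3)$. PRO uses the strategy for $k-1$ on $S^+$, tests once in $B$, and uses the strategy for $k-1$ on $S^-$, omitting any part that the thesis does not visit. This takes at most $2(2^{k-1}-1)+1=2^k-1$ tests and at most $4(w(S)-c)/(k+2)\le4w(S)/(k+3)$ offers.

Otherwise PRO first clears the exits of the $c$ remaining links. If the thesis is now in $B$, one test wins or moves it below $S$. If it is in $S^-$ or $S^+$, PRO uses the strategy for $k-1$ on that interval alone. This suffices for $S^+$ because the thesis leaves $S^+$ only through an unconceded exit, and all exits leading from $S^+$ to $B$ or $S^-$ have been conceded. The number of offers is at most
\[
\frac{w(S)}{k+3}+\frac{2w(S)}{k+2}\le\frac{4w(S)}{k+3}.\qedhere
\]
\end{proof}

\subsection{Skeptical explanation dialogues}

Here the claims are $\cin(a)$, read as ``$a$ is accepted'', and $\cout(a)$, read as ``$a$ is attacked by an accepted argument''.

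\begin{definition}[Skeptical game]\label{def:sk}
PRO opens with some $x\in X$, asserting hypothetically that $x$ is present. The thesis is $\cin(x)$. Tests are as follows.
\begin{itemize}
\item If the thesis is $\cin(a)$, OPP must name an attack $y\att_I a$ such that $\cout(y)$ is unconceded. PRO either plays $y\att^-a$ and wins, or adopts the thesis $\cout(y)$.
\item If the thesis is $\cout(y)$, PRO must play $z\att^+y$ for some $z\att_I y$. He wins if $\cin(z)$ is conceded. Otherwise $\cin(z)$ becomes the thesis.
\end{itemize}
PRO loses unless he wins within $\min\{n,\ 8m/\log m+2\sqrt m\}$ rounds.
\end{definition}

\begin{thm}\label{thm:sk}
If every abducible AF has at most $n$ arguments and $m$ attacks, then the skeptical game characterises the skeptical explanations of $X$ and has length $O(\min\{n,m/\log m\})$.
\end{thm}

\begin{proof}
A round has at most three moves, which gives the length.

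\emph{(Soundness.)} Let $G\in J(\sigma)$ and suppose that $\Gr(G)$ misses $X$. Say that $\cin(a)$ \emph{holds} if $a\in\Gr(G)$ or $a$ is absent from $G$, and that $\cout(a)$ holds if a member of $\Gr(G)$ attacks $a$ in $G$. OPP concedes exactly the offers that hold. We show that he can keep the thesis from holding and never loses.

The opening thesis does not hold. If $\cin(a)$ does not hold, then $a$ has an attacker $y$ in $G$ such that $\cout(y)$ does not hold. OPP names this attack, and $\sigma$ does not deny it because $G\in J(\sigma)$. If $\cout(y)$ does not hold and $\sigma$ plays $z\att^+y$, then $z$ is present in $G$ and is not in $\Gr(G)$. So $\cin(z)$ does not hold and is unconceded. Hence $\sigma$ is not winning.

\emph{(Completeness.)} Let $x\in X\cap\Gr(G)$. Give $\cin(a)$ rank $2i$ if $i$ is least with $a\in\Def_G^{\,i}(\emptyset)$. Give $\cout(y)$ rank $2i+1$ if $i$ is least such that a member of $\Def_G^{\,i}(\emptyset)$ attacks $y$. The ranked claims, as singleton blocks in order of rank, form a justification. The exits of $\cin(a)$ are the claims $\cout(y)$ for the attackers $y$ of $a$ in $G$. The only exit of $\cout(y)$ is a claim $\cin(z)$ of least rank with $z$ attacking $y$. No argument has both of its claims ranked. So there are at most $n$ blocks, and the weight is at most $m$.

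PRO opens with $x$, denies precisely the attacks that are absent from $G$, and defends with the chosen exits. All his assertions are true of $G$, and each test is a test of the descent game. Using tests alone he wins within $n$ rounds. By lemma~\ref{lem:descent} with $k=\lceil\frac12\log m\rceil$ he can instead win within $8m/\log m+2\sqrt m$ rounds.
\end{proof}

\begin{example}
In example~\ref{ex:aaf} PRO can bisect the chain. One resulting dialogue is:
\begin{center}
\begin{tabular}{l|l|l}
Round & Moves & Thesis afterwards\\\hline
-- & PRO opens with $a_8$ & $\cin(a_8)$\\
1 & PRO offers $\cin(a_4)$, OPP contests & $\cin(a_4)$\\
2 & PRO offers $\cin(a_2)$, OPP concedes & $\cin(a_4)$\\
3 & Test: OPP names $a_3\att a_4$ & $\cout(a_3)$\\
4 & Test: PRO plays $a_2\att^+a_3$ and wins &
\end{tabular}
\end{center}
An opponent who contests everything drives the thesis to $\cin(a_0)$ and names $u\att a_0$. If the strategy $\sigma$ denies this attack, then $J(\sigma)=\{G\}$. If it goes on to play $w\att^+u$, then $J(\sigma)=\{H\}$.
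\end{example}

\subsection{Credulous explanation dialogues}

For credulous explanation we add hypothetical moves to the familiar game for admissible sets~\cite{vreeswijk,modgil}. Section~\ref{sec:lower} shows that its length has the best possible order in $m$ among local protocols.

\begin{definition}[Credulous game]
PRO puts forward some $x\in X$, asserting that it is present. In each round OPP puts forward an argument $y$ that he has not used before, by naming an attack $y\att_I a$ on an argument of PRO. PRO either plays $y\att^-a$ and wins, or puts forward an argument $z$ by a defence $z\att^+y$, where $z\att_I y$. PRO loses if some argument is put forward by both players, or if he makes more than $\min\{n,m\}$ defences.
\end{definition}

\begin{prp}\label{prp:cr}
The credulous game characterises the credulous explanations of $X$ and has length $O(\min\{n,m\})$.
\end{prp}

\begin{proof}
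\emph{(Soundness.)} Let $\sigma$ be winning with $G\in J(\sigma)$. Let OPP name attacks of $G$ for as long as he can. Each is answered by a defence. At the end, OPP has put forward every attacker in $G$ of the set $E$ of PRO's arguments. Each of these attackers is attacked by $E$ and lies outside $E$. So $E$ is admissible and meets $X$.

\emph{(Completeness.)} PRO chooses his arguments from an admissible set of $G$ that meets $X$, and denies the attacks absent from $G$. If OPP names an attack of $G$, its source lies outside that set and can be answered from within it. Since OPP does not repeat arguments, at most $\min\{n,m\}$ defences are needed. A denial wins at once, so the condition on shared arguments is checked only after defences.
\end{proof}

\subsection{Preferred explanation dialogues}

To obtain only preferred explanations, we let OPP propose a hypothesis of his own.

\begin{definition}[Rival extension]
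In the \emph{rival extension} of a game, OPP either asks for that game to be played or names a \emph{rival} $H\in I$. PRO has two replies to a rival.
\begin{itemize}
\item He asserts hypothetically that $H\prec G$ fails for his explanation $G$, and wins.
\item He demands a proof. The original game is then played with the roles exchanged. Its hypothetical moves, now made by OPP, must be true of $H$ and do not affect the information state.
\end{itemize}
\end{definition}

\begin{thm}\label{thm:pref}
Let $\prec$ be any binary relation on $I$. If a game of length $T$ characterises $K$, then its rival extension has length at most $T+2$ and characterises
\[
\{G\in K\mid \text{no $H\in K$ has $H\prec G$}\}.
\]
In particular, the preferred skeptical and the preferred credulous explanations are characterised by games of length $O(\min\{n,m/\log m\})$ and $O(\min\{n,m\})$, respectively.
\end{thm}

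\begin{proof}
By hypothesis, OPP has a winning strategy in the exchanged game iff $H\in K$. That game has bounded length, so PRO has a winning strategy in it iff $H\notin K$.

\emph{(Soundness.)} Let $\sigma$ be winning with $G\in J(\sigma)$. Since OPP may ask for the original game, $G\in K$. Against a rival $H\in K$, the strategy $\sigma$ cannot demand a proof. It therefore makes the assertion, and so $H\prec G$ fails.

\emph{(Completeness.)} Let $G$ be in the displayed set. In the original game PRO uses a winning strategy for $G$. He demands a proof from each rival $H\prec G$, and wins because $H\notin K$. Against any other rival he makes the assertion, which is true of $G$.
\end{proof}

\section{Abduction in logic programming}\label{sec:lp}

We now play directly on a program. The new difficulty is positive recursion. Atoms on a positive loop can be false without any one of them being false first, so the reasons for a conclusion no longer form an acyclic graph of literals.

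\subsection{Logic programs and well-founded semantics}

A \emph{literal} is an atom $a$ or its default negation $\negf a$, and these two are each other's \emph{complements}. A \emph{program} is a finite set of ground rules $a\leftarrow\ell_1,\dots,\ell_r$, with an atom as head and literals as body. A rule with empty body is a \emph{fact}.

An \emph{ALP} is a pair $(P,U)$, where $P$ is a program and $U$ is a finite set of abducible facts~\cite{inoue,booth}. A \emph{hypothesis} is a set $\Delta\subseteq U$ of changes. It yields the program $P_\Delta$, in which the facts of $\Delta\setminus P$ have been added and those of $\Delta\cap P$ removed. It \emph{skeptically explains} an atom $Q$ if $Q$ is true in every partial stable model of $P_\Delta$. This is equivalent to $Q$ being true in the well-founded model of $P_\Delta$~\cite{przy}. From now on $I$ is a set of hypotheses.

We recall the construction of the well-founded model~\cite{vgrs}, over the atoms of $P\cup U$. A set $Z$ of atoms is \emph{unfounded} with respect to a set $V$ of literals if every rule of $P_\Delta$ with head in $Z$ has a body literal whose complement is in $V$, or a positive body atom in $Z$. Let $W_0=\emptyset$. Let $W_{i+1}$ consist of
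\begin{itemize}
\item the heads of the rules of $P_\Delta$ whose bodies are contained in $W_i$, and
\item the literals $\negf a$ with $a$ in the greatest set that is unfounded with respect to $W_i$.
\end{itemize}
This sequence increases to a fixed point $W$, the \emph{well-founded model}, which contains no complementary pair. We call an atom $a$ \emph{possible} if $\negf a\notin W$.

\subsection{Dialogues on programs}

Let $N\ge16$ be an upper bound on the number of atom occurrences in $P\cup U$. We call it the \emph{size}, and put
\[
\lambda=\lceil\log N\rceil,\qquad k=\lfloor\sqrt\lambda\rfloor,\qquad s=\lfloor 2kN/\lambda\rfloor,\qquad d=2^{\lambda-2k}+1.
\]
Since $\lambda\ge4$, we have $2k\le\lambda$.

When PRO claims $\negf a$, it is OPP who must derive $a$, and PRO who questions the derivation. An opponent who is wrong can prolong this by wandering through a large unfounded set. We therefore stop him after $d$ steps. An opponent who is right may, however, have only long derivations. To protect him, we let him announce some \emph{checkpoints} in advance, at which PRO must stop questioning. One short list of checkpoints will serve for the whole dialogue.

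\begin{definition}[Program game]\label{def:alp}
Claims are literals and the first thesis is $Q$. OPP begins by listing distinct atoms $z_1,\dots,z_r$, one per move, where $r\le s$. These are the \emph{checkpoints}. PRO may then make at most $s+4N/(k+3)$ offers and $2^k-1$ tests.

If the thesis is an atom $a$, a test requires PRO to name a rule of $P\cup U$ with head $a$. If the rule is in $U$, he thereby asserts hypothetically that it is in $P_\Delta$. OPP must choose an unconceded body literal as the new thesis.

If the thesis is $\negf a$, a test starts with $a$ as the \emph{current atom}. If $a$ is a checkpoint $z_j$, then $z_1,\dots,z_{j-1}$ are \emph{barred} for this test. Otherwise all checkpoints are barred. OPP must name a rule of $P\cup U$ whose head is the current atom and which has no body literal whose complement is conceded. PRO must then do one of the following.
\begin{itemize}
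\item \emph{Deny.} If the rule is in $U$, he asserts hypothetically that it is not in $P_\Delta$, and wins.
\item \emph{Stop.} He makes the complement of a body literal the new thesis, which ends the test.
\item \emph{Continue.} He makes an unbarred positive body atom the current atom. If this is his $d$th continuation in the test, he wins. Otherwise OPP must name a rule again, on the same conditions.
\end{itemize}
\end{definition}

The next lemma supplies the checkpoints. Its second half is Valiant's depth reduction~\cite{valiant}.

\begin{lemm}\label{lem:check}
For every hypothesis $\Delta$ there are a numbering of the possible atoms, a rule $r(a)\in P_\Delta$ with head $a$ for each possible atom $a$, and a set $Z$ of at most $s$ possible atoms, such that:
\begin{enumerate}
\item no body literal of $r(a)$ has its complement in $W$;
\item every positive body atom of $r(a)$ is possible and has a smaller number than $a$;
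\item if $b_1,\dots,b_t$ are possible atoms outside $Z$, and each $b_{i+1}$ is a positive body atom of $r(b_i)$, then $t<d$.
\end{enumerate}
\end{lemm}

\begin{proof}
Assign the numbers $0,1,\dots$ greedily. At each step choose an unnumbered possible atom that has a rule satisfying (1) all of whose positive body atoms are numbered. Suppose some possible atoms are left when this stops. Every rule for one of them either violates (1) or has a positive body atom that is possible and also left. So they form an unfounded set with respect to $W$. As $W$ is a fixed point, their negations are in $W$, a contradiction. This gives (1) and (2).

Draw an edge from each possible $a$ to each positive body atom of $r(a)$. There are at most $N$ edges. Write the numbers with $\lambda$ bits, and colour an edge by the most significant position in which its ends differ. The $2k$ least used of the $\lambda$ colours occur on at most $s$ edges. Let $Z$ contain one end of each of these edges.

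Delete those $2k$ positions from every number. An edge with both ends outside $Z$ keeps its most significant differing position, so the shortened numbers still decrease strictly along it. There are only $2^{\lambda-2k}=d-1$ shortened numbers, which gives (3).
\end{proof}

\begin{thm}\label{thm:alp}
Let $(P,U)$ be a finite ground ALP of size $N$ and let $Q$ be one of its atoms. The program game characterises the hypotheses that skeptically explain $Q$, and has length $O(N/\sqrt{\log N})$.
\end{thm}

\begin{proof}
\emph{(Length.)} An offer takes two moves and a test takes $O(d)$ moves. The length is therefore $O(s+N/k+2^kd)$. We have $s\le2N/\sqrt\lambda$ and $k\ge\sqrt\lambda/2$. From $2k\le\lambda$ and $2^\lambda<2N$ we also get
\[
2^kd=2^{\lambda-k}+2^k\le 4N/2^k\le4N/k.
\]
All three terms are thus $O(N/\sqrt{\log N})$.

\emph{(Soundness.)} Let $\Delta\in J(\sigma)$, and suppose that $Q$ is not in the well-founded model $W$ of $P_\Delta$. OPP lists the set $Z$ of lemma~\ref{lem:check} in increasing order of number. He concedes exactly the offers that are in $W$. We show that he can keep the thesis outside $W$ and never loses. Offers preserve this, so consider tests.

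Let the thesis be an atom $a\notin W$. The rule named by PRO is in $P_\Delta$, because $\Delta\in J(\sigma)$. Since $W$ is a fixed point, some body literal is outside $W$. It is unconceded, and OPP chooses it.

Let the thesis be $\negf a\notin W$, so that $a$ is possible. For each current atom $b$, OPP names $r(b)$. By (2) the current atom remains possible, and by (1) the move is legal. PRO does not deny the rule, since it is in $P_\Delta$. If he stops, the new thesis is outside $W$ by (1). Every atom to which he continues has a smaller number than $a$, and every checkpoint with a smaller number than $a$ is barred. These atoms therefore lie outside $Z$, and by (3) he continues fewer than $d$ times. Hence $\sigma$ is not winning.

\emph{(Completeness.)} Let $Q\in W$. We turn $W$ into a justification. For each $i$, every atom in $W_{i+1}\setminus W_i$ forms a block by itself, and the negative literals in $W_{i+1}\setminus W_i$, if any, together form one block. Blocks are ordered by $i$, with ties broken arbitrarily. The exits are as follows.
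\begin{itemize}
\item For a block $\{a\}$, choose a rule of $P_\Delta$ with head $a$ and body contained in $W_i$. Its body literals are the exits.
\item For a negative block $B$, consider each rule of $P_\Delta$ whose head $b$ has $\negf b\in B$. If the complement of one of its body literals is in $W_i$, choose one such complement as an exit. If not, then by unfoundedness the rule has a positive body atom $b'$ with $\negf b'\in W_{i+1}\setminus W_i$, that is, with $\negf b'\in B$. In this case call the rule \emph{internal}.
\end{itemize}
No atom occurs in two blocks, so each rule contributes exits to at most one block. The weight is therefore at most $N$.

PRO starts by clearing the set of those literals $\negf z_j$ that are in $W$, as in the proof of lemma~\ref{lem:descent}. Within a block he offers them in increasing order of $j$. This uses at most $s$ offers. Let $\varphi$ be the thesis afterwards. From this position he follows lemma~\ref{lem:descent}, which keeps him within both allowances. Every later thesis then lies in a block strictly lower than that of $\varphi$. We claim:
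\begin{quote}
$(*)$ In every test of a thesis in a negative block $B$, if $z$ is barred and $\negf z\in B$, then $\negf z$ is conceded.
\end{quote}
If $B$ is lower than the block of $\varphi$, the clearing ensures this. Otherwise the thesis is $\varphi$ itself. Being negative, it is a contested offer $\negf z_j$. Only $z_1,\dots,z_{j-1}$ are barred, and those of their negations that lie in $B$ were offered earlier and conceded. This proves $(*)$.

It remains to show that PRO can make each test a test of the descent game. If the thesis is an atom, he names the chosen rule. OPP then loses or chooses an unconceded exit.

If the thesis is in a negative block $B$, PRO keeps the negation of the current atom in $B$. There are three cases for the rule that OPP names.
\begin{itemize}
\item It is not in $P_\Delta$. Then it is in $U$, and PRO denies it and wins.
\item It contributed an exit of $B$. Then PRO stops with that exit, which is unconceded because OPP's move was legal.
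\item It is internal. Then it has a positive body atom $b'$ with $\negf b'\in B$. This literal is unconceded, again by legality, so $b'$ is unbarred by $(*)$. PRO continues to $b'$.
\end{itemize}
PRO also wins if OPP has no rule to name, or after $d$ continuations. So the test ends in a win or at an unconceded exit, as required. All of PRO's assertions are true of $\Delta$, so $\Delta\in J(\sigma)$ for the resulting strategy $\sigma$.
\end{proof}

The square root comes from a balance between the players. PRO needs about $N/k$ offers to manage with $2^k$ tests. OPP needs about $Nk/\log N$ checkpoints to make that many tests affordable.

\begin{example}
Let $P=\{(g\leftarrow\negf p),(p\leftarrow r),(r\leftarrow p),(r\leftarrow u),u\}$, $U=\{u\}$ and $Q=g$. With $N=16$ we have $d=2$, and PRO has three tests. Suppose OPP lists $u,r,p$, in the order in which $P$ derives them. A test of $g$ leads to $\negf p$. When OPP names $p\leftarrow r$, the atom $r$ is barred, so PRO cannot defeat this correct derivation merely by continuing.

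With the hypothesis $\{u\}$, which removes $u$, PRO instead offers $\negf u$. If OPP contests, he must name the fact $u$, which PRO denies. If he concedes, PRO offers $\negf r$. Should OPP contest this, he can only name $r\leftarrow p$ and then $p\leftarrow r$, and PRO wins by continuing twice. Should he concede it, PRO tests $g$ and $\negf p$, and OPP has no rule left.
\end{example}

The proof of theorem~\ref{thm:pref} does not depend on what the members of $I$ are. If OPP spells out a rival one fact at a time, we obtain the following.

\begin{cor}\label{cor:alp}
Let $I$ consist of the hypotheses with at most $q$ changes for a ground ALP of size $N$, and let $\prec$ be any relation on $I$. The preferred skeptical explanations of $Q$ are characterised by a game of length $O(q+N/\sqrt{\log N})$ in which a move mentions at most one literal or rule.
\end{cor}

This covers the inclusion-minimal and the cardinality-minimal explanations with at most $q$ changes, since any smaller rival also belongs to $I$.

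\begin{remark}\label{rem:scc}
Fix $0<\varepsilon<1$. Suppose that, in the graph leading from heads to positive body atoms, every strongly connected component has at most $N^{1-\varepsilon}$ atoms. Then length $O(N/\log N)$ suffices in theorem~\ref{thm:alp}. Take $s=0$, $d=\lceil N^{1-\varepsilon}\rceil$ and $k=\lceil\frac\varepsilon2\log N\rceil$, and allow continuations only within a component. For soundness, the current atoms of a test are distinct by lemma~\ref{lem:check}(2), so there are fewer than $d$ continuations. For completeness, split each negative block by components, placing a component above those it depends on. An internal rule then stays internal or contributes one exit, so the weight is still at most $N$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

Known pebbling bounds show that the deadline in definition~\ref{def:sk} has the right order in $m$ for that game.

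\begin{prp}\label{prp:peb}
For infinitely many $m$ there are an AF $G$ with at most $m$ attacks and an argument $x\in\Gr(G)$ such that, in the skeptical game for $(G,\{G\})$ and $\{x\}$, every winning strategy $\sigma$ with $G\in J(\sigma)$ has a dialogue of $\Omega(m/\log m)$ rounds.
\end{prp}

\begin{proof}
The game of~\cite{dymond} is played on an acyclic graph whose sink is initially pebbled and challenged. Pebbler places one pebble at a time, and Challenger may move the challenge to the new pebble. Challenger loses when all predecessors of the challenged vertex are pebbled. The number of pebbles Pebbler needs is at least the ordinary pebbling number~\cite{chan}. This is $\Omega(r/\log r)$ for suitable graphs with at most $r$ vertices and in-degree at most two~\cite{ptc}.

Take such a graph, with sink $x$. Let $G$ have attacks $v\att\bar v$ for each vertex $v$, and $\bar u\att v$ for each edge from $u$ to $v$. There are at most $3r$ attacks. The claims that hold are $\cin(v)$ and $\cout(\bar v)$, and we say that they \emph{concern} $v$. If PRO offers any other claim, OPP contests it and plays as in the soundness proof of theorem~\ref{thm:sk}.

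Otherwise OPP follows an optimal Challenger, so that the thesis concerns the challenged vertex. On an offer concerning $v$, he pebbles $v$ if it is unpebbled, and contests iff $v$ is then challenged. A test of $\cout(\bar v)$ leads to $\cin(v)$. On a test of $\cin(v)$, he pebbles the unpebbled predecessors of $v$ until Challenger moves to some $u$, and names $\bar u\att v$. A conceded claim never concerns the challenged vertex, so OPP survives as long as Challenger does. Each round uses at most two pebbles.
\end{proof}

The remaining bounds apply to a whole class of games. We regard an instance as a relational structure. For an AF its \emph{objects} are the arguments, and its relations are attack and membership in $X$. For an ALP with a hypothesis $\Delta$, its objects are the atoms and rules. Its relations record heads, positive bodies, negative bodies, and $U$, $\Delta$ and $Q$.

\begin{definition}
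In a \emph{local protocol} each move consists of an arbitrary label and at most $c$ objects, for a constant $c$. Whose turn it is, whether the last move was legal, and who has won depend only on the labels and on the equalities and relations among the objects mentioned. The rules may also depend on a bound for the size of the instance. The protocol \emph{decides} a property if PRO has a winning strategy on exactly the instances that have it.
\end{definition}

For a fixed abducible AF or hypothesis, the skeptical, credulous and program games are local once assertions false of it are forbidden. The next proof uses the parity method of Cai, F\"urer and Immerman~\cite{cfi}.

\begin{thm}\label{thm:lower}
\begin{enumerate}
\item A local protocol that decides credulous support in AFs with at most $m$ attacks has length $\Omega(m)$.
\item A local protocol that decides whether a hypothesis with at most $q$ changes is an inclusion-minimal skeptical explanation has length $\Omega(q)$, even on ALPs of size $O(q)$.
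\end{enumerate}
\end{thm}

\begin{proof}
There is $\kappa>0$ such that, for every large even $\nu$, some 3-regular graph on $\nu$ vertices has at least $\kappa|C|$ edges leaving each set $C$ of at most $\nu/2$ vertices~\cite{hlw}. Fix $0<\gamma<\kappa/(3+\kappa)$. Deleting a set $Y$ of at most $\gamma\nu$ vertices leaves a \emph{large} component, of more than $\nu/2$ vertices. Otherwise we would have $\kappa(\nu-|Y|)\le3|Y|$.

Given bits $\chi(v)$, consider the equations $\sum_{e\ni v}x_e=\chi(v)$ modulo 2. They are solvable for $\chi_0=0$. They are unsolvable for the indicator $\chi_1$ of a vertex $v_0$, because the left sides sum to zero. Introduce symbols $e^0,e^1$ for each edge $e$, and a symbol $t$. For a vertex $v$ with edges $e_1,e_2,e_3$, introduce $v_a$ for each $a\in\{0,1\}^3$ with $a_1+a_2+a_3\ne\chi(v)$ modulo 2.

For (1), let $e^0$ and $e^1$ attack each other, let each $e_i^{1-a_i}$ attack $v_a$, and let each $v_a$ attack $t$. Put $X=\{t\}$. An admissible set containing $t$ gives a partial assignment that excludes every wrong triple, and so gives a solution. Conversely, a solution together with $t$ is admissible. Thus $X$ is credulously supported iff the equations are solvable.

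For (2), let $U=\Delta$ consist of all the facts $e^0,e^1$, and let $Q=t$. The program has the rules
\[
v_a\leftarrow\negf e_1^{1-a_1},\negf e_2^{1-a_2},\negf e_3^{1-a_3}
\qquad\text{and}\qquad b_e\leftarrow e^0,e^1,
\]
and two rules for $t$. The body of the first is all of $U$. The body of the second consists of all $\negf v_a$ and all $\negf b_e$. By the first rule, $\Delta$ explains $t$. A proper subset of $\Delta$ explains $t$ iff it is a partial assignment that excludes every wrong triple. Thus $\Delta$ is minimal iff the equations are unsolvable.

In both cases the instances for $\chi_0$ and $\chi_1$ have size $\Theta(\nu)$ and opposite answers. It suffices to show that dialogues of at most $\gamma\nu/c$ moves can be translated between them move by move, in either direction, preserving all equalities and relations. A winning strategy for PRO on one instance would then give one on the other.

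When an object belonging to a vertex is mentioned, mark that vertex. When an object belonging to an edge is mentioned, mark one of its ends. A rule belongs where its head does. We maintain a vertex $w$ in the large component of the unmarked vertices, and bits $f(e)$ that satisfy the equations for $\chi_1$ at all vertices except $w$. Initially $f=0$ and $w=v_0$. The translation is
\[
e^i\mapsto e^{i+f(e)},\qquad v_a\mapsto v_{a+(f(e_1),f(e_2),f(e_3))}\quad(v\ne w).
\]
It fixes $t$ and each $b_e$, and acts on rules accordingly. It is an isomorphism between the two instances with the objects of $w$ removed.

Before translating a move, make its marks and choose $w'$ in the new large component. This component lies within the old one, so a path joins $w$ to $w'$ in the old one. Flip $f$ along that path, and replace $w$ by $w'$. The only violated equation is now at $w'$. No edge at a previously marked vertex has changed, so the translation of earlier moves is unaffected.
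\end{proof}

\section{Related work}\label{sec:rel}

The model, the hypothetical moves and the information states are those of Booth et al.~\cite{booth}. Theorem~\ref{thm:sk} strengthens their theorem~1 by a sublinear deadline, and theorem~\ref{thm:pref} extends their theorems~1 and~2 to preferred explanations. For skeptical explanation, theorem~\ref{thm:alp} replaces the route through their instantiation theorem. Sakama~\cite{sakama} treats abduction under further semantics, which we do not cover.

Caminada's Grounded Discussion Game~\cite{caminada} avoids the exponentially large strategies of the standard game, as analysed by Caminada and Dunne~\cite{caminadadunne}. There a single linear discussion exhibits a whole justification. Our dialogues can be shorter because they only have to defeat the opponent at hand. Buraglio et al.~\cite{buraglio} shorten discussions by instantiating knowledge bases into smaller frameworks with collective attacks, and Bowers et al.~\cite{bowers} relate grounded discussion to win-move games. For programs, Schweimeier and Schroeder~\cite{schweimeier} give a dialectical proof theory whose moves are whole arguments. Alferes et al.~\cite{alferes} compute abduction under the well-founded semantics by tabling. We know of no sublinear bound on dialogue length in this literature.

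Offers are the moves of the pebble game of Dymond and Tompa~\cite{dymond}, and theorem~\ref{thm:sk} and proposition~\ref{prp:peb} are close to the classical results on that game. Those results need one acyclic graph, known to the player who places the pebbles. In theorem~\ref{thm:alp} PRO has an order on unfounded sets and OPP has an order on derivations, and neither is shown the other's. The new step is to combine a pebbling strategy for the first order with Valiant's reduction~\cite{valiant} for the second, using one list of checkpoints for all tests. Recent work on debate~\cite{debate} measures the number of bits that a judge inspects, whereas we count every move made.

\section{Conclusions and Future work}\label{sec:concl}

Skeptical abduction has sound and complete games of sublinear length, both for abstract frameworks and for arbitrary ground logic programs. Rival hypotheses restrict these games to preferred explanations, at the cost of naming the rival. Among local protocols, that cost cannot be avoided for inclusion-minimality, and credulous explanation has no sublinear game.

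We have not shown that $N/\sqrt{\log N}$ is optimal for programs. By remark~\ref{rem:scc}, only very large positive components stand in the way of $O(N/\log N)$. It would also be useful to know how the length of a game trades off against the size of its winning strategies.

\begin{thebibliography}{99}

\bibitem{alferes} J.~J. Alferes, L.~M. Pereira and T. Swift, `Abduction in well-founded semantics and generalized stable models', arXiv:cs/0312057, (2003).

\bibitem{booth} R. Booth, D. Gabbay, S. Kaci, T. Rienstra and L. van der Torre, `Abduction and dialogical proof in argumentation and logic programming', in \emph{Proc. ECAI}, (2014). arXiv:1407.3896.

\bibitem{bowers} S. Bowers, Y. Xia and B. Lud\"ascher, `The skeptic's argumentation game or: Well-founded explanations for mere mortals', \emph{CEUR Workshop Proceedings}, \textbf{3757}, (2024).

\bibitem{debate} J. Brown-Cohen, G. Irving, S.~C. Marshall, I. Newman, G. Piliouras and M. Szegedy, `Debate is efficient with your time', arXiv:2602.08630, (2026).

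\bibitem{buraglio} G. Buraglio, W. Dvo\v{r}\'ak, M. K\"onig and M. Ulbricht, `Justifying argument acceptance with collective attacks: Discussions and disputes', in \emph{Proc. IJCAI}, (2024).

\bibitem{cfi} J.-Y. Cai, M. F\"urer and N. Immerman, `An optimal lower bound on the number of variables for graph identification', \emph{Combinatorica}, \textbf{12}, 389--410, (1992).

\bibitem{caminada} M. Caminada, `A discussion game for grounded semantics', in \emph{Proc. TAFA}, (2015).

\bibitem{caminadadunne} M. Caminada and P. Dunne, `Strong admissibility revisited: Theory and applications', \emph{Argument \& Computation}, \textbf{10}, (2019).

\bibitem{chan} S.~M. Chan, `Just a pebble game', in \emph{Proc. IEEE Conference on Computational Complexity}, (2013).

\bibitem{dung} P.~M. Dung, `On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games', \emph{Artif. Intell.}, \textbf{77}, 321--358, (1995).

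\bibitem{dymond} P.~W. Dymond and M. Tompa, `Speedups of deterministic machines by synchronous parallel machines', \emph{J. Comput. Syst. Sci.}, \textbf{30}, 149--161, (1985).

\bibitem{hlw} S. Hoory, N. Linial and A. Wigderson, `Expander graphs and their applications', \emph{Bull. Amer. Math. Soc.}, \textbf{43}, 439--561, (2006).

\bibitem{hpv} J. Hopcroft, W. Paul and L. Valiant, `On time versus space', \emph{J. ACM}, \textbf{24}, 332--337, (1977).

\bibitem{inoue} K. Inoue and C. Sakama, `Abductive framework for nonmonotonic theory change', in \emph{Proc. IJCAI}, pp. 204--210, (1995).

\bibitem{ks} B. Kalyanasundaram and G. Schnitger, `Rounds versus time for the two person pebble game', \emph{Inf. Comput.}, \textbf{88}, (1990).

\bibitem{modgil} S. Modgil and M. Caminada, `Proof theories and algorithms for abstract argumentation frameworks', in \emph{Argumentation in Artificial Intelligence}, 105--129, (2009).

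\bibitem{ptc} W.~J. Paul, R.~E. Tarjan and J.~R. Celoni, `Space bounds for a game on graphs', \emph{Math. Systems Theory}, \textbf{10}, 239--251, (1977).

\bibitem{przy} T.~C. Przymusinski, `The well-founded semantics coincides with the three-valued stable semantics', \emph{Fundam. Inform.}, \textbf{13}, 445--463, (1990).

\bibitem{sakama} C. Sakama, `Abduction in argumentation frameworks and its use in debate games', in \emph{Proc. AAA}, (2013).

\bibitem{schweimeier} R. Schweimeier and M. Schroeder, `Well-founded argumentation semantics for extended logic programming', arXiv:cs/0207040, (2002).

\bibitem{valiant} L.~G. Valiant, `Graph-theoretic arguments in low-level complexity', in \emph{Proc. MFCS}, pp. 162--176, (1977).

\bibitem{vgrs} A. Van Gelder, K.~A. Ross and J.~S. Schlipf, `The well-founded semantics for general logic programs', \emph{J. ACM}, \textbf{38}, 620--650, (1991).

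\bibitem{vreeswijk} G. Vreeswijk and H. Prakken, `Credulous and sceptical argument games for preferred semantics', in \emph{Proc. JELIA}, (2000).

\end{thebibliography}
\end{document}
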